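# Computational Limits of LoRA Fine-Tuning Beyond the Bounded-Norm Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate the Low-Rank Adaptation (LoRA) gradients of an attention head on $L$ tokens to inverse-polynomial accuracy. For head dimension $d=O(\log L)$, Hu et al. (2025) obtain almost linear time when queries and keys have entries bounded by $\Gamma=o(\sqrt{\log L})$. We show that subquadratic time extends past this bound, and that the relevant parameter is
$$\chi=\frac{d}{\log L}\,\log\Big(2+\frac{\Gamma^2}{\log L}\Big).$$
We prove two results. (i) For every $d$ and $\Gamma$, a randomized algorithm computes all LoRA gradients in time $L^{2-\delta}\,\mathrm{poly}(d,\log L)$, where $\delta$ decays only as $1/(\chi\log^9\chi)$. In particular, $d=c\log L$ and $\Gamma=C\sqrt{\log L}$ admit truly subquadratic time for all constants $c$ and $C$. This is unconditional and also holds for the forward pass. (ii) For $d=O(\log L)$, the Orthogonal Vectors Hypothesis excludes truly subquadratic time whenever $\chi\to\infty$, even for adapters of rank one.

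## 1 Introduction

LoRA (Hu et al., 2021) trains few parameters, but its gradients still pass through an $L\times L$ attention matrix. Direct evaluation therefore takes time quadratic in the sequence length. We ask when this cost can be lowered by a polynomial factor.

**Definition 1.1 (LoRA Loss).** Let $X^{(Q)},X^{(K)},X^{(V)},Y\in\mathbb R^{L\times d}$. For $\mu\in\{Q,K,V\}$, let $W_\mu=W_\mu^\star+\frac\alpha rB_\mu A_\mu$, with frozen $W^\star_\mu\in\mathbb R^{d\times d}$ and trainable $B_\mu\in\mathbb R^{d\times r}$, $A_\mu\in\mathbb R^{r\times d}$. Put $Q=X^{(Q)}W_Q$, $K=X^{(K)}W_K$, $V=X^{(V)}W_V$, and
$$s_{ij}=\frac{\langle Q_i,K_j\rangle}{d},\qquad P_{ij}=\frac{e^{s_{ij}}}{\sum_{j'}e^{s_{ij'}}},\qquad \mathcal L=\frac12\|PV-Y\|_F^2 .$$

**Problem 1 ($\mathsf{ALoRAGC}_a(L,d,r,\Gamma)$).** Fix a constant $a\ge1$, and let $r\le d\le L$. The input consists of the data in Definition 1.1 and a number $\Gamma>0$ with $\|Q\|_\infty,\|K\|_\infty\le\Gamma$. Every input number is a multiple of $2^{-\lfloor a\log L\rfloor}$ of magnitude at most $L^a$. Output the six matrices $\partial\mathcal L/\partial A_\mu$ and $\partial\mathcal L/\partial B_\mu$ with entrywise error at most $L^{-a}$.

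Building on Alman and Song (2023; 2024), Hu et al. (2025) obtain time $L^{1+o(1)}$ for $d=O(\log L)$ and $\Gamma=o(\sqrt{\log L})$. They also give a conditional quadratic lower bound for $\Gamma=\omega(\sqrt{\log L})$. Later algorithms allow large $\Gamma$, but need constant $d$ (Gupta et al., 2025; Huang and Chen, 2026).

The boundary $\Gamma=\Theta(\sqrt{\log L})$ is usually described as hard. However, the lower bounds there first fix a target time $L^{2-\delta}$ and then choose the constants in $d$ and $\Gamma$ (Alman and Song, 2023; Haverbeck et al., 2026). Two questions remain.

**Question 1.** For arbitrary fixed $c$ and $C$, do $d=c\log L$ and $\Gamma=C\sqrt{\log L}$ admit truly subquadratic time, that is, time $L^{2-\Omega(1)}$?

**Question 2.** Exactly which pairs $(d,\Gamma)$ admit truly subquadratic time?

**Contributions.** Let $\chi$ be as in the abstract, and put $\bar\chi=\lceil\chi\rceil+1$.

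- **Subquadratic LoRA Beyond the Threshold.** The answer to Question 1 is yes.

  **Theorem 1.1 (Informal Version of Theorem 4.1).** For all $d$ and $\Gamma$, Problem 1 can be solved in time $\widetilde O\big(L^{2-\Omega(1/(\bar\chi\log^9\bar\chi))}\big)$.

- **A Matching Threshold.** We answer Question 2 for all $d=O(\log L)$.

  **Theorem 1.2 (Informal Version of Theorem 5.1).** Under the Orthogonal Vectors Hypothesis (OVH), Problem 1 needs time $L^{2-o(1)}$ whenever $\chi\to\infty$.

For $d=\Theta(\log L)$ there are thus three phases.

| Norm bound $\Gamma$ | Previous time | Time in this paper | Lower bound under OVH |
|---|---|---|---|
| $o(\sqrt{\log L})$ | $L^{1+o(1)}$ | $L^{1+o(1)}$ | – |
| $\Theta(\sqrt{\log L})$, any constant | $L^{2+o(1)}$ | $L^{2-\Omega(1)}$ for each $a$ | exponent tends to $2$ as $a\to\infty$ |
| $\kappa\sqrt{\log L}$, $\kappa\to\infty$ | $L^{2+o(1)}$ | $\widetilde O\big(L^{2-1/(\log\kappa)^{1+o(1)}}\big)$ | $L^{2-o(1)}$ |

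**Organization.** Section 2 collects the tools. Section 3 multiplies $P$ by one vector, and Section 4 derives the LoRA gradients from such products. Section 5 states the lower bounds, and Section 6 concludes. Appendix A discusses related works. Appendices B–D contain the proofs.

**Notations.** Logarithms are binary, $[n]=\{1,\dots,n\}$, $Z_i$ is row $i$ of a matrix $Z$, and $\|Z\|_\infty=\max_{i,j}|Z_{ij}|$. The symbol $\widetilde O$ hides a polynomial in $d$ and $\log L$, which may depend on the accuracy constant. We take $L$ large in terms of all fixed constants.

## 2 Preliminaries and Problem Setup

**Remark 2.1 (Normalization).** We scale logits by $1/d$, as do the results of Alman and Song on which Hu et al. (2025) rely. For an inverse temperature $\beta$, replace $\Gamma^2$ by $\beta d\Gamma^2$. Hu et al. write $\beta=1$; we read their norm bounds with the $1/d$ scaling.

**Rectangular Matrix Multiplication.**

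**Lemma 2.1 (Coppersmith, 1982; see Williams, 2014).** An $n\times\lfloor n^{0.1}\rfloor$ and an $\lfloor n^{0.1}\rfloor\times n$ matrix of $b$-bit integers can be multiplied in time $n^2\,\mathrm{poly}(b,\log n)$.

The integer version follows from the version over prime fields by Chinese remaindering.

**Number Fields.** We use these only to prove that certain small tables exist. The algorithms find the tables by exhaustive search.

**Lemma 2.2 (Golod and Shafarevich, 1964; see Tsfasman and Vlăduţ, 2002).** There is a constant $\rho\ge1$ such that, for every power of two $m\ge2$, some totally real number field has degree $m$, has discriminant $\rho^m$, and splits the prime $2$ completely.

This is an instance of the following criterion. Let $S$ be a finite set of places of a number field, containing the infinite places. If the $S$-class group has $2$-rank at least $2+2\sqrt{|S|+1}$, then the maximal unramified pro-$2$ extension in which $S$ splits completely is infinite. Take $\mathbb Q(\sqrt N)$, with $N$ a product of 20 distinct primes congruent to $1$ modulo $8$. Let $S$ be the four places above $2$ and $\infty$. Genus theory gives $2$-rank at least 16, so $\rho=\sqrt N$ works.

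For such a field, let $\mathcal O$ be its ring of integers and $\sigma=(\sigma_1,\dots,\sigma_m)$ its real embeddings. Then $\mathcal O/2^t\mathcal O\cong(\mathbb Z/2^t)^m$ as rings. Also, $\prod_j|\sigma_j\theta|\ge1$ for every nonzero $\theta\in\mathcal O$.

**Lemma 2.3 (Covering).** Let $\omega_1,\dots,\omega_m>0$ have geometric mean $\bar\omega$. For every $\xi\in\mathbb R^m$, some $\theta\in\mathcal O$ satisfies $\sum_j\omega_j^2(\sigma_j\theta-\xi_j)^2\le m\rho^2\bar\omega^2$.

*Proof.* The dual of the lattice $\{(\omega_j\sigma_j\theta)_j:\theta\in\mathcal O\}$ consists of the vectors $(\sigma_j\theta'/\omega_j)_j$ with $\theta'$ in the inverse different. A nonzero such $\theta'$ has absolute norm at least $\rho^{-m}$. By AM–GM, nonzero dual vectors have length at least $\sqrt m/(\rho\bar\omega)$. By Banaszczyk (1993), the covering radius of a rank-$m$ lattice times the shortest nonzero dual length is at most $m$. ∎

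**Faithful Maps.** These transfer inner products from one ring to another.

**Definition 2.1.** Let $\mathcal A$ be a finite subset of a commutative ring. A map $E$ from $\mathcal A$ to a commutative ring is *$h$-faithful* if, over all $x,y\in\mathcal A^h$, the value $\sum_\ell x_\ell y_\ell$ is a function of $\sum_\ell E(x_\ell)E(y_\ell)$. We call that function the *decoder*.

The following facts are immediate.

- **(F1)** Compositions and coordinatewise products of $h$-faithful maps are $h$-faithful.
- **(F2)** Reducing $\{-n,\dots,n\}$ modulo distinct primes whose product exceeds $2hn^2$ is $h$-faithful.
- **(F3)** Lifting $\mathbb Z/N$ to $\{0,\dots,N-1\}\subset\mathbb Z$ is $h$-faithful.
- **(F4)** The attainable pairs $\big(\sum_\ell E(x_\ell)E(y_\ell),\sum_\ell x_\ell y_\ell\big)$ can be listed by adding one term at a time. This tests faithfulness and tabulates the decoder. The time is polynomial in $h$, $|\mathcal A|$ and the number of possible pairs.

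## 3 Special Case: One Product with the Attention Matrix

We first approximate $Pv$ for a single vector $v$. The known algorithm replaces $e^{s}$ by one polynomial on $[-\Gamma^2,\Gamma^2]$. When $d=c\log L$ and $\Gamma=C\sqrt{\log L}$ with large constants, the resulting factorization has more than $L$ terms and saves nothing.

**Overview of the Proof Strategy.** We sort the pairs $(i,j)$ into narrow levels according to their logits. Within one level, a short Taylor expansion suffices. The main work is to sum over a level without listing its pairs.

- **Step 1.** Represent any Boolean function of an integer inner product by short random feature vectors (Lemmas 3.1 and 3.2).
- **Step 2.** Use these features to compute exact weighted sums over level sets (Lemma 3.3).
- **Step 3.** Approximate the logits by integer inner products and add up the relevant levels (Lemma 3.4 and Theorem 3.1).

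**Step 1.** We split a large integer into small residues. For fixed $h$, the total bit length grows by only a constant factor.

**Lemma 3.1 (Splitting Integers).** Let $h\ge4$ and $n\ge2$. There is an $h$-faithful map $E:\{-n,\dots,n\}\to(\mathbb Z/2^t)^m$ with $t=O(\log h)$ and $m=O(\log(hn)\log h)$. The map and its decoder can be tabulated in time $2^{O(mt)}+2^{O((\log h+\log\log n)^3)}$.

*Proof Sketch.* Approximate $x/n$ at one real embedding by an algebraic integer whose other conjugates are small on average. Then reduce modulo $2^t$. Appendix B.1 gives the proof.

**Lemma 3.2 (Random Features).** Let $h\ge4$ be a power of four and $\mathcal R=(\mathbb Z/2^t)^M$. For $x,y\in\mathcal R^h$, write $x\cdot y=\sum_\ell x_\ell y_\ell\in\mathcal R$. There are a positive integer $\Xi$ and integer vectors $\Phi(x,F)$, $\Psi(y)$, the vectors depending on shared randomness, such that
$$\Pr\big[\langle\Phi(x,F),\Psi(y)\rangle\neq\Xi\,F(x\cdot y)\big]\le2^{-M}$$
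for all $x,y$ and all $F:\mathcal R\to\{0,1\}$. The length of the vectors and the time to compute them are $2^{O(Mt^2\sqrt h\log h)}$. Their entries, and $\Xi$, have $\mathrm{poly}(M,t,h)$ bits.

*Proof Sketch.* After a random shift, $x\cdot y$ is determined by counts that concentrate near known values, together with two correction terms. We interpolate $F$ only near those values. Appendix B.2 gives the proof.

**Step 2.** The features err too often for a sum over all $L$ keys. They are reliable on small groups of keys, and a majority vote in each group removes the remaining errors.

**Lemma 3.3 (Level-Set Sums).** There is an absolute constant $\gamma>0$ with the following property. Let $h\ge4$ be a power of four, and suppose
$$w:=\Big\lfloor\frac{\gamma\log L}{\sqrt h\,\log^4h}\Big\rfloor\ge10\log\log L. \tag{3.1}$$
For $i,j\in[L]$, let $x_i,y_j\in\mathbb Z^D$ and $\nu_i\in\mathbb Z$ have $O(\log L)$-bit entries. Assume one of the following:

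1. $D\le2h$.
2. $\|x_i\|_\infty,\|y_j\|_\infty\le2^b$ for all $i,j$, where $1\le b\le w$ and $D(b+\log h)\le hw$.

Let $\phi_i,\psi_j$ be integer vectors of length at most $L^{0.01}$ with $\mathrm{polylog}\,L$-bit entries. Then the $L$ sums
$$\sum_{j:\ \langle x_i,y_j\rangle=\nu_i}\langle\phi_i,\psi_j\rangle\qquad(i\in[L])$$
can be computed exactly in time $L^24^{-w}\,\mathrm{polylog}\,L$, with failure probability at most $L^{-10}$.

The proof is in Appendix B.3.

**Step 3.** We cut the keys into digits, which keeps the number of levels small.

**Lemma 3.4 (Integer Logits).** Let $b,w'\ge1$ be integers, $k=\lceil b/w'\rceil$ and $D=kd$. Let $\eta'\ge2\Gamma^22^{-b}$ and $\tau=\eta'/(2D2^{w'})$. With $O(LD)$ arithmetic operations one can find $x_i,y_j\in\mathbb Z^D$ such that
$$\|x_i\|_\infty\le k2^b,\qquad\|y_j\|_\infty\le2^{w'},\qquad|s_{ij}-\tau\langle x_i,y_j\rangle|\le\eta'.$$

The proof is in Appendix B.4.

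**Theorem 3.1 (Subquadratic Attention Products).** Fix $a_1\ge1$. Let $Q,K$ be as in Problem 1. Let $v\in\mathbb Q^L$ have $O(\log L)$-bit numerators and a common $O(\log L)$-bit denominator. A randomized algorithm computes $Pv$ with entrywise error at most $16L^{-a_1}\|v\|_\infty$ and failure probability at most $L^{-5}$, in time
$$\widetilde O(L^{2-\delta}),\qquad\delta=\frac{c}{\bar\chi\log^9\bar\chi}.$$
The constant $c>0$ depends only on $a_1$.

*Proof Sketch.* Take $\sqrt h=\Theta(\bar\chi\log^5\bar\chi)$. Only $\widetilde O(2^w)$ levels near each row maximum matter, and each costs $\widetilde O(L^24^{-w})$. Appendix B.5 gives the proof.

## 4 General Case: Full LoRA Adaptation on $W_K$, $W_Q$ and $W_V$

All six gradients reduce to products of the kind just treated.

**Lemma 4.1 (LoRA Gradients from Attention Products).** Let $C=PV-Y$ and $\varrho_i=\langle C_i,(PV)_i\rangle$. Define
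$$G=(X^{(Q)})^\top\Big(\sum_{\ell=1}^d\operatorname{diag}(C[\cdot,\ell])\,P\operatorname{diag}(V[\cdot,\ell])X^{(K)}-\operatorname{diag}(\varrho)\,PX^{(K)}\Big),$$
and put $G_Q=GW_K/d$, $G_K=G^\top W_Q/d$ and $G_V=(PX^{(V)})^\top C$. Then
$$\frac{\partial\mathcal L}{\partial A_\mu}=\frac\alpha rB_\mu^\top G_\mu,\qquad\frac{\partial\mathcal L}{\partial B_\mu}=\frac\alpha rG_\mu A_\mu^\top\qquad(\mu=Q,K,V).$$

**Theorem 4.1 (Main Result: Subquadratic $\mathsf{ALoRAGC}$).** For every $a\ge1$ there is $c_a>0$ such that a randomized algorithm solves $\mathsf{ALoRAGC}_a(L,d,r,\Gamma)$, with probability at least $1-1/L$, in time
$$\widetilde O(L^{2-\delta}),\qquad\delta=\frac{c_a}{\bar\chi\log^9\bar\chi}.$$
In particular, the time is truly subquadratic whenever $\chi=O(1)$.

If $\chi=o(1)$, or if $d=O(\log L)$ and $\Gamma=o(\sqrt{\log L})$, time $L^{1+o(1)}$ suffices.

Appendix C proves the lemma and the theorem. The last sentence of the theorem is the known polynomial method, included so that one statement covers all phases.

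**Remark 4.1 (Far Above the Threshold).** For $d=O(\log L)$ we have $\chi=O(\log(2+\Gamma))$. The saving over $L^2$ therefore exceeds every power of $\log L$ for all $\Gamma\le L^{1/(\log\log L)^{11}}$.

**Remark 4.2 (Smaller Heads).** For every constant $C$ and every $d=O(\log L)$, the bound $\Gamma\le L^{C/d}\sqrt{\log L}$ gives $\chi=O(1)$. For example, $d=\sqrt{\log L}$ allows $\Gamma=2^{C\sqrt{\log L}}$ in truly subquadratic time.

## 5 Norm-Based Phase Transitions in Efficiency

The lower bound of Hu et al. (2025) assumes the Strong Exponential Time Hypothesis (SETH). Refutations of SETH were announced in October 2026; see Chukhin (2026) for references. We use the following weaker hypothesis, which SETH implies (Williams, 2005) and which to our knowledge remains open.

**Hypothesis 1 (OVH).** For every $\delta>0$ there is $c$ such that no bounded-error algorithm decides in time $O(n^{2-\delta})$ whether two lists of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, one vector from each list.

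**Theorem 5.1 (Inefficiency Thresholds).** Assume OVH. Let $d(L)=O(\log L)$ and $\Gamma(L)\le L^{O(1)}$ be positive integers computable in time $L^{o(1)}$.

- **(a)** If $\chi\to\infty$, there is $a$ such that $\mathsf{ALoRAGC}_a(L,d,1,\Gamma)$ has no $O(L^{2-\delta})$-time algorithm for any $\delta>0$.
- **(b)** If $d=\Theta(\log L)$ and $\Gamma=\Omega(\sqrt{\log L})$, then for every $\delta>0$ there is $a$ such that $\mathsf{ALoRAGC}_a(L,d,1,\Gamma)$ has no $O(L^{2-\delta})$-time algorithm.

Both parts hold for a single entry of $\partial\mathcal L/\partial B_Q$, with $Y=0$ and at the usual initialization $B_Q=B_K=B_V=0$.

*Proof Sketch.* A faithful map packs Boolean vectors into $d$ integers of $O(\log L/d)$ bits each. Orthogonal pairs are then counted by constant terms of certain polynomials. LoRA gradients evaluate these polynomials, and extrapolation recovers the constant terms. Appendix D gives the proof.

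**Remark 5.1.** Part (a) matches the condition $\chi=O(1)$ in Theorem 4.1. Part (b) concerns almost linear time at every inverse-polynomial accuracy. Under OVH, the condition $\Gamma=o(\sqrt{\log L})$ for that goal cannot be relaxed to $\Gamma=C\sqrt{\log L}$ for any constant $C>0$.

## 6 Discussion and Concluding Remarks

Under OVH, almost linear time and subquadratic time have different thresholds. For $d=\Theta(\log L)$, the first ends at $\Gamma=o(\sqrt{\log L})$ and the second at $\Gamma=O(\sqrt{\log L})$. For all $d=O(\log L)$, the second threshold is $\chi=O(1)$.

**Remark 6.1 (Forward Pass and Cross-Attention).** Applying Theorem 3.1 to the columns of $V$ gives the same time bound for the forward pass. The three input sequences are arbitrary, so the algorithms cover both self-attention and cross-attention.

**Remark 6.2 (Hopcroft's Problem).** Take $\phi_i=\psi_j=1$ and $\nu_i=0$ in case 1 of Lemma 3.3. This counts orthogonal pairs among $L$ integer vectors of constant dimension $D$, with $O(\log L)$-bit entries, in time $L^{2-\Omega(1/(\sqrt D\log^4D))}$. For large $D$ this improves the $L^{2-\Theta(1/D)}$ bound surveyed by Saha et al. (2026).

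**Limitations.** The algorithm is randomized and its constants are very large, so we do not propose it for implementation. We treat one attention head. The lower bounds are conditional. They locate the threshold but do not determine the best dependence of $\delta$ on $\chi$. For fixed $d$ and large polynomial $\Gamma$, the algorithm of Huang and Chen (2026) remains faster.

## Appendix

## A Related Works

**Algorithms for Attention and Its Gradients.** Aggarwal and Alman (2022) and Alman and Song (2023) approximate the exponential by one polynomial. Alman and Song (2024) extend this to gradients, and Hu et al. (2025) to LoRA. For constant $d$ and arbitrary temperature, Gupta et al. (2025) obtain time $\widetilde O(L^{2-1/d})$. Huang and Chen (2026) improve this to $\widetilde O(L^{2-2/(\lfloor d/2\rfloor+1)})$. Neither bound is truly subquadratic for growing $d$.

We borrow two ideas from Gupta et al. One is to keep only a window below each row maximum. The other is to reduce gradients to forward products, of which Lemma 4.1 is the LoRA form.

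**Lower Bounds.** Alman and Song (2023; 2024) and Gupta et al. (2025) prove hardness in logarithmic dimension, and Haverbeck et al. (2026) extend it to constant error. Hardness of attention in every superconstant dimension, with large entries, follows from Saha et al. (2026). Their work builds on Williams (2018) and Chen (2020).

Our reduction follows this line in guessing block inner products, squaring, and applying Chinese remaindering recursively. Lemma D.1 is a variant of the number-field embedding of Saha et al. Theorem 5.1 adds the tight relation between $d$ and $\Gamma$, and applies to rank-one gradients.

**Probabilistic Polynomials.** Grouping inputs and evaluating by rectangular matrix multiplication comes from Williams (2014) and Abboud et al. (2015). Chan and Williams (2016) use it to count orthogonal Boolean vectors. Interpolation on a concentration window comes from Alman and Williams (2015). The random shift of an inner product appears in Alman and Williams (2017). Lemma 3.2 adapts these ideas to $(\mathbb Z/2^t)^M$. We combine them with Lemma 3.1 and with Taylor expansion on level sets, which allows high-precision inputs and outputs.

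**Towers of Fields.** Lemma 3.1 is an integer analogue of the multiplication method of Chudnovsky and Chudnovsky (1988). It is also related to number-field codes (Guruswami, 2003). Covering bounds like Lemma 2.3 appear in Bayer-Fluckiger (2006).

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

**Existence.** We first show that a faithful map of length $O(\log n)$ exists. Let $m$ be the least power of two with $m\ge\max(2,\log n)$, and take the field of Lemma 2.2. Put $T=256h\rho$. Let $t$ be least with $2^t>4h\rho^2T^2$. Thus $t=O(\log h)$, and $t$ does not depend on $n$.

For $|x|\le n$, apply Lemma 2.3 with weights $(T^m,1,\dots,1)$ and target $(x/n,0,\dots,0)$. We get $\theta_x\in\mathcal O$ with
$$|\sigma_1\theta_x-x/n|\le\sqrt m\,\rho\,T^{1-m}\le\frac{\sqrt m}{h16^m}<\frac1{6hn^2},\qquad\|\sigma\theta_x\|_2^2\le4+m\rho^2T^2\le2m\rho^2T^2 .$$
Define $E(x)=\theta_x\bmod2^t\mathcal O$.

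For $x,y\in\{-n,\dots,n\}^h$, put $z=\sum_\ell\theta_{x_\ell}\theta_{y_\ell}$. The bounds above and Cauchy–Schwarz give
$$\Big|n^2\sigma_1z-\sum_\ell x_\ell y_\ell\Big|<\frac12,\qquad\|\sigma z\|_1\le2hm\rho^2T^2<m2^{t-1}.$$
By AM–GM, every nonzero $\theta\in2^t\mathcal O$ has $\|\sigma\theta\|_1\ge m2^t$. Hence two such sums $z$ that agree modulo $2^t$ are equal. The first inequality shows that $z$ determines $\sum_\ell x_\ell y_\ell$. So $E$ is $h$-faithful.

**Construction.** By Chebyshev's estimates, the product of the primes up to $u\ge2$ is $2^{\Theta(u)}$. Let $C$ be a large absolute constant, and compose three maps.

1. Reduce modulo all primes $p\le C\log(hn)$, and lift the residues to integers.
2. Reduce the residue for $p$ modulo all primes $p'\le C\log(hp)$, and lift again.
3. To each residue for $p'$, apply a map from the existence proof with $n=p'$.

By (F1)–(F3), the composition is $h$-faithful. Its length is
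$$m=\sum_p\sum_{p'}O(\log p')=\sum_pO(\log h+\log p)=O(\log(hn)\log h).$$

Each $p'$ is $O(\log h+\log\log n)$. For each $p'$, we find the map in item 3 by testing all $2^{O(p't\log p')}$ candidates with (F4). This takes time $2^{O((\log h+\log\log n)^3)}$. Faithfulness forces $2^{mt}\ge n$, and $2^t\ge h$. So (F4) tabulates the final decoder in time $2^{O(mt)}$. ∎

### B.2 Proof of Lemma 3.2

**Random Shift.** Draw $u,v\in\mathcal R^h$ independently and uniformly. Put $x'=x+u$ and $y'=y+v$. Then
$$x\cdot y=x'\cdot y'-x'\cdot v-u\cdot y. \tag{B.1}$$
Let $\xi_{j\ell e}$ and $\zeta_{j\ell e}$, for $0\le e<t$, be the binary digits of component $j\in[M]$ of $x'_\ell$ and of $y'_\ell$. For fixed $x,y$, all these digits are independent uniform bits. Define $Z\in\mathbb Z^{Mt^2}$ by
$$Z_{jef}=\sum_{\ell=1}^h\xi_{j\ell e}\,\zeta_{j\ell f}-\frac h4 .$$
Then $x'\cdot y'=\pi(Z)$, where $\pi(Z)_j=\sum_{e,f}2^{e+f}(Z_{jef}+h/4)\bmod2^t$.

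**Concentration.** Hoeffding's lemma gives $\mathbb E\exp(4|Z_{jef}|/\sqrt h)\le2\exp(2)$. By convexity,
$$\mathbb E\exp\Big(\frac{4}{t^2\sqrt h}\sum_{e,f}|Z_{jef}|\Big)\le2\exp(2).$$
Different components $j$ are independent. With $\Delta=Mt^2\sqrt h$, Markov's inequality yields
$$\Pr[\|Z\|_1>\Delta]\le\big(2\exp(-2)\big)^M\le2^{-M}. \tag{B.2}$$

**Interpolation.** List the integers as $z_0,z_1,z_2,\ldots=0,1,-1,2,-2,\ldots$, and let $N_n(z)=\frac1{n!}\prod_{i<n}(z-z_i)$. Take any $G:\mathbb Z^{Mt^2}\to\{0,1\}$. On the grid $\{z_0,\dots,z_{2\Delta}\}^{Mt^2}$, Newton's formula gives
$$G(Z)=\sum_{\mathbf n}c_{\mathbf n}\prod_kN_{n_k}(Z_k).$$
Every initial segment of our list is an interval of integers. So $c_{\mathbf n}$ is a mixed finite difference of $G$, and is an integer of magnitude at most $2^{|\mathbf n|}$, where $|\mathbf n|=\sum_kn_k$.

The factor $N_n(z)$ vanishes at an integer $z$ when $n>2|z|$. Hence, if $\|Z\|_1\le\Delta$, only terms with $|\mathbf n|\le2\Delta$ contribute. Let $p_G$ be the sum of those terms, multiplied by $\Xi=(2\Delta)!$. It is an integer polynomial of degree at most $2\Delta$, and $p_G(Z)=\Xi\,G(Z)$ whenever $\|Z\|_1\le\Delta$.

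**Features.** For each $q\in\mathcal R$, let $G_q(Z)=F(\pi(Z)-x'\cdot v-q)$. Once $x'$ is known, each $Z_{jef}$ is an affine form in the $Mht$ digits $\zeta$. So $p_{G_q}$ becomes a polynomial in $\zeta$ of degree at most $2\Delta$.

Index coordinates by pairs $(q,\mathfrak m)$, where $\mathfrak m$ is a monomial in $\zeta$ of degree at most $2\Delta$. Define
$$\Phi(x,F)_{q,\mathfrak m}=\text{the coefficient of }\mathfrak m\text{ in }p_{G_q},\qquad\Psi(y)_{q,\mathfrak m}=\mathbf 1[q=u\cdot y]\,\mathfrak m(\zeta).$$
Their inner product is $p_{G_{u\cdot y}}(Z)$. By (B.1) and (B.2), it equals $\Xi F(x\cdot y)$ except with probability $2^{-M}$.

The number of coordinates is
$$2^{Mt}\binom{Mht+2\Delta}{2\Delta}\le2^{Mt}\big(3(1+\sqrt h)\big)^{2\Delta}=2^{O(\Delta\log h)} .$$
Each $p_{G_q}$ has at most $\binom{Mt^2+2\Delta}{2\Delta}\le8^\Delta$ Newton terms. Each term is an integer of magnitude at most $4^\Delta\Xi$ times at most $2\Delta$ affine forms. The coefficients of each form have absolute sum at most $2h+\Delta$. Direct expansion therefore takes time $2^{O(\Delta\log h)}$ and produces integers of $\mathrm{poly}(M,t,h)$ bits. ∎

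### B.3 Proof of Lemma 3.3

By (3.1), $h\le\log^2L$. Hence $\log h\le w$ and $D\le\mathrm{polylog}\,L$. We describe one round and then repeat it.

**Hashing.** Choose a uniformly random prime $p\in(2^{4w},2^{4w+1}]$. There are $\Omega(2^{4w}/w)$ such primes. A nonzero value of $\langle x_i,y_j\rangle-\nu_i$ has $O(\log L)$ prime divisors. So $p$ divides it with probability $O(\log^2L)\,2^{-4w}\le8^{-w}$.

Replace each entry of $x_i$ and $y_j$ by its residue modulo $p$ of least absolute value. The entries are now bounded by $n=2^{4w}$ in case 1, and by $n=2^b$ in case 2.

**Encoding.** Pad the vectors with zeros, cut them into $\lceil D/h\rceil$ blocks of length $h$, and apply the map of Lemma 3.1 to every entry. In case 1 there are at most two blocks and $\log(hn)\le5w$. In case 2 we have $\lceil D/h\rceil\log(hn)\le3w$. In both cases
$$m\lceil D/h\rceil\le M:=C_1w\log h$$
for an absolute integer constant $C_1\ge2$.

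For each $\ell\in[h]$, concatenate the encodings of the $\ell$-th entries of all blocks, and pad with zeros to length $M$. This gives $\hat x_i,\hat y_j\in\mathcal R^h$, where $\mathcal R=(\mathbb Z/2^t)^M$. From $\hat x_i\cdot\hat y_j$ the decoder recovers every block inner product. We can therefore tabulate $F_i:\mathcal R\to\{0,1\}$ with
$$F_i(\hat x_i\cdot\hat y_j)=\mathbf 1[\langle x_i,y_j\rangle\equiv\nu_i\ (\mathrm{mod}\ p)].$$

Let $\Phi_i=\Phi(\hat x_i,F_i)$ and $\Psi_j=\Psi(\hat y_j)$. We have $Mt^2\sqrt h\log h=O(\gamma\log L)$, with an absolute implied constant. Fix $\gamma$ so small that $4^w$, the feature length, the time per feature vector and the time per table are all at most $L^{0.01}$. Since $M\ge3w$, each pair $(i,j)$ satisfies
$$\langle\Phi_i,\Psi_j\rangle=\Xi\cdot\mathbf 1[\langle x_i,y_j\rangle=\nu_i]$$
except with probability $2\cdot8^{-w}$.

**Grouping.** Fix a partition of $[L]$ into $n'=\lceil L/4^w\rceil$ groups $\mathcal G$ of size at most $4^w$. For all $i$ and $\mathcal G$, compute
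$$\frac1\Xi\Big\langle\Phi_i\otimes\phi_i,\ \sum_{j\in\mathcal G}\Psi_j\otimes\psi_j\Big\rangle=\frac1\Xi\sum_{j\in\mathcal G}\langle\Phi_i,\Psi_j\rangle\langle\phi_i,\psi_j\rangle. \tag{B.3}$$
By a union bound over $j\in\mathcal G$, this is the exact contribution of $\mathcal G$ to the $i$-th sum, except with probability $2\cdot2^{-w}\le1/10$.

The vectors on the left of (B.3) have length at most $L^{0.02}\le(n')^{0.1}$. Building them takes time $L^{1.02+o(1)}$. Split the rows $i$ into at most $4^w$ batches of size at most $n'$. Lemma 2.1 then evaluates all of (B.3) in time $4^w(n')^2\,\mathrm{polylog}\,L=L^24^{-w}\,\mathrm{polylog}\,L$.

**Voting.** Run $O(\log L)$ independent rounds with the same groups, and take the majority value for each pair $(i,\mathcal G)$. By the Chernoff bound and a union bound, all these values are correct with probability at least $1-L^{-10}$. Finally, sum over the groups. ∎

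### B.4 Proof of Lemma 3.4

Expand each $K_{j\ell}/\Gamma\in[-1,1]$ in base $2^{w'}$. This gives integers $|y_{j,\ell,u}|\le2^{w'}$ with
$$\Big|K_{j\ell}/\Gamma-\sum_{u=1}^ky_{j,\ell,u}2^{-w'u}\Big|\le2^{-b}.$$
Let $x_{i,\ell,u}$ be $\Gamma Q_{i\ell}2^{-w'u}/(d\tau)$ rounded toward zero. Its magnitude is at most $2k\Gamma^2/\eta'\le k2^b$.

Truncating the keys changes $s_{ij}$ by at most $\Gamma^22^{-b}\le\eta'/2$. Rounding $x_i$ changes $\tau\langle x_i,y_j\rangle$ by at most $\tau D2^{w'}=\eta'/2$. ∎

### B.5 Proof of Theorem 3.1

Put $\varepsilon=L^{-a_1}$, and let $T_g$ be the degree-$g$ Taylor polynomial of the exponential. Taylor's theorem and $n!\ge(n/e)^n$ give
$$|T_g(u)e^{-u}-1|\le\frac{e^{2\eta}\eta^{g+1}}{(g+1)!}\le\Big(\frac{e^3\eta}{g+1}\Big)^{g+1}\qquad\text{for }|u|\le\eta\le g+1. \tag{B.4}$$

**Parameters.** We choose a small absolute constant $\gamma_1$, then a large constant $a_2$, then a large constant $a_3$. The last two depend only on $a_1$. Define:

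- $g=\lfloor\gamma_1\log L/\log\bar\chi\rfloor$;
- $\eta$, the largest integer power of two with $\eta\le\bar\chi^{-a_2}\log L$;
- $b=\max(1,\lceil\log(2\Gamma^2/\eta)\rceil)$;
- $h$, the least power of four with $\sqrt h\ge a_3\bar\chi\log^5\bar\chi$;
- $w$, by the formula in (3.1).

Since $\log h=O(\log a_3\cdot\log\bar\chi)$, we have $w+1\ge\delta\log L$ for a suitable $c>0$.

If $w<10\log\log L$, then $L^\delta\le2\log^{10}L$. In that case direct evaluation, after subtracting each row maximum, meets the time bound. So assume (3.1). Then $\bar\chi\le\log L$ and $d\le\chi\log L\le\log^2L$. Also $1/\eta\le\mathrm{polylog}\,L$ and $b=O(\log L)$.

We need three estimates. First, $d/g\le2\bar\chi^2/\gamma_1$. For small $\gamma_1$ this gives
$$\binom{d+g}{g}\le(9\bar\chi^2/\gamma_1)^g\le L^{\gamma_1(2+\log(9/\gamma_1))}\le L^{0.01}. \tag{B.5}$$

Second, $e^3\eta/(g+1)\le e^3\bar\chi^{1-a_2}/\gamma_1\le\bar\chi^{-a_1/\gamma_1}$ for large $a_2$. By (B.4),
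$$|T_g(u)e^{-u}-1|\le\varepsilon\qquad\text{for }|u|\le\eta. \tag{B.6}$$

Third, $b\le\log(2+\Gamma^2/\log L)+a_2\log\bar\chi+3$. Hence
$$d(b+\log h)\le\bar\chi\log L\,(4+a_2\log\bar\chi+\log h),\qquad hw=\Omega\Big(\frac{a_3}{\log^4a_3}\Big)\,\bar\chi\log\bar\chi\,\log L .$$
For large $a_3$ it follows that
$$d(b+\log h)\le hw. \tag{B.7}$$

**Applying Lemma 3.3.** We use Lemma 3.4 with $w'=\min(b,w)$ and various $\eta'\ge\eta$. If $b\le w$, then $k=1$ and $D=d$, and (B.7) gives case 2 of Lemma 3.3. If $b>w$, then $D\le2db/w\le2h$, which is case 1. Write $z_{ij}=\langle x_i,y_j\rangle$ and $z_i^*=\max_jz_{ij}$.

**Row Maxima.** Start with $\eta'$ equal to the least power of two that is at least $\max(\Gamma^2,\eta)$, and halve it until it equals $\eta$. There are $O(\log L)$ stages. On entering a stage we hold numbers $\hat s_i$ with $|\hat s_i-\max_js_{ij}|\le2\eta'$. Initially $\hat s_i=0$ works.

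Within a stage, $|\tau z_i^*-\hat s_i|\le3\eta'$. This leaves at most $12D2^{w'}+1$ candidates for each $z_i^*$. One call of Lemma 3.3 with $\phi_i=\psi_j=1$ counts the keys on one candidate level in every row. The largest nonempty candidate level is $z_i^*$. We then set $\hat s_i=\tau z_i^*$, which is within $\eta'$ of the row maximum. This restores the invariant for the next stage.

**Summing the Levels.** Use the vectors of the last stage, where $\eta'=\eta$. Let $\omega_{ij}=e^{s_{ij}-\tau z_i^*}$ and $\Omega_i=\sum_j\omega_{ij}$. Then $\Omega_i\ge e^{-\eta}$ and $(Pv)_i=\sum_j\omega_{ij}v_j/\Omega_i$.

A key with $z_{ij}=z_i^*-n$ has
$$\omega_{ij}=e^{-\tau n}e^{u_{ij}},\qquad u_{ij}=s_{ij}-\tau(z_i^*-n),\qquad|u_{ij}|\le\eta .$$
Let $J=\lceil(2\eta+\ln(L/\varepsilon))/\tau\rceil$, which is at most $2^w\,\mathrm{polylog}\,L$. Keys with $n>J$ have total weight at most $Le^{\eta-\tau J}\le\varepsilon\Omega_i$. We give them approximate weight $\tilde\omega_{ij}=0$.

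For $0\le n\le J$, let $e_n$ be an $O(\log L)$-bit rational within relative error $\varepsilon$ of $e^{-\tau n}$. Put $\tilde\omega_{ij}=e_nT_g(u_{ij})$. By (B.6),
$$\sum_j|\tilde\omega_{ij}-\omega_{ij}|\le4\varepsilon\Omega_i .$$
Hence $\sum_j\tilde\omega_{ij}v_j/\sum_j\tilde\omega_{ij}$ differs from $(Pv)_i$ by at most $\frac{8\varepsilon}{1-4\varepsilon}\|v\|_\infty\le16\varepsilon\|v\|_\infty$.

For fixed $i$ and $n$, the value $T_g(u_{ij})$ is a polynomial of degree at most $g$ in $K_j$. Let $\phi_i$ list its coefficients, and let $\psi_j$ list the monomials of $K_j$ multiplied by $v_j$. By (B.5), these vectors have length at most $L^{0.01}$. After clearing a common denominator, their entries have $\mathrm{polylog}\,L$ bits. So one call of Lemma 3.3 with $\nu_i=z_i^*-n$ gives the level-$n$ part of every numerator. A second call with all $v_j=1$ gives that part of every denominator.

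**Running Time.** There are at most $2^w\,\mathrm{polylog}\,L$ calls, each of cost $L^24^{-w}\,\mathrm{polylog}\,L$. The total is $\widetilde O(L^22^{-w})=\widetilde O(L^{2-\delta})$. A union bound gives failure probability at most $L^{-5}$. ∎

## C Proofs of Section 4

**Proof of Lemma 4.1.** Differentiating the softmax gives
$$H_{ij}:=\frac{\partial\mathcal L}{\partial s_{ij}}=P_{ij}\big(\langle C_i,V_j\rangle-\varrho_i\big).$$
Expanding $\langle C_i,V_j\rangle$ shows that $G=(X^{(Q)})^\top HX^{(K)}$. The logit matrix is $X^{(Q)}W_QW_K^\top(X^{(K)})^\top/d$, and the output is $PX^{(V)}W_V$. Hence $\partial\mathcal L/\partial W_\mu=G_\mu$ for each $\mu$. The chain rule through $W_\mu=W_\mu^\star+\frac\alpha rB_\mu A_\mu$ gives the claim. ∎

**Proof of Theorem 4.1.** Since $PV=(PX^{(V)})W_V$, Lemma 4.1 uses $P$ only through
$$PX^{(V)},\qquad PX^{(K)},\qquad P\operatorname{diag}(V[\cdot,\ell])X^{(K)}\quad(\ell\in[d]).$$
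These are $d^2+2d$ products with exactly computable vectors, whose entries have $O(\log L)$ bits and magnitude $L^{O(a)}$.

Each gradient entry is a polynomial of degree at most three in the entries of these products. It has $L^{O(1)}$ terms, with coefficients of magnitude $L^{O(a)}$. So it suffices to apply Theorem 3.1 with $a_1$ a large enough multiple of $a$. The remaining arithmetic takes time $\widetilde O(L)$. The failure probability is at most $3L^2\cdot L^{-5}\le1/L$.

For the almost linear cases, replace $e^{s_{ij}}$ directly by $T_g(s_{ij})$, and use (B.4) with $\eta=\Gamma^2$. Each product then costs $L\binom{d+g}{g}\mathrm{poly}(d,g,\log L)$. It remains to choose $g$ so that the relative error is at most $L^{-a_1}$ and $\binom{d+g}{g}=L^{o(1)}$.

- Suppose $\chi=o(1)$, so that $d=o(\log L)$. Take $g=\lceil2e^3\Gamma^2+a_1\log L\rceil$. The error is at most $2^{-g}$, and $\log\binom{d+g}{d}=O\big(\chi\log L+d\log\frac{\log L}{d}\big)=o(\log L)$.
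- Suppose $d=O(\log L)$ and $\Gamma^2=\vartheta\log L$ with $\vartheta\to0$. Take $g=\lceil\log L/\sqrt{\log(1/\vartheta)}\,\rceil$. The error is $L^{-\omega(1)}$, and $g=o(\log L)$ gives $\binom{d+g}{g}=L^{o(1)}$. ∎

## D Proof of Theorem 5.1

We begin with two auxiliary lemmas.

**Lemma D.1 (Packing Bits).** There is an absolute constant $C_0$ with the following property. For fixed $h\ge4$ and every $m\ge1$, there is an $h$-faithful map $E$ from $\{0,1\}^m\subset\mathbb Z^m$ to $\mathbb Z$ with $|E|\le2^{C_0m\log h}$. The map and its decoder can be tabulated in time $2^{O_h(m)}$.

*Proof.* **Existence.** Let $m\ge2$ be a power of two, and choose $t$ with $h<2^t\le2h$. View $x\in\{0,1\}^m$ as an element of $\mathcal O/2^t\mathcal O$. By Lemma 2.3 with unit weights, scaled by $2^t$, it has a lift $\theta_x$ with $\|\sigma\theta_x\|_2\le2h\rho\sqrt m$.

The sum $z=\sum_\ell\theta_{x_\ell}\theta_{y_\ell}$ determines $\sum_\ell x_\ell y_\ell\in\{0,\dots,h\}^m$ by reduction modulo $2^t$. It satisfies $\|\sigma z\|_1\le4h^3\rho^2m$. Put $T=16h^3\rho^2$. For two distinct such sums $z,z'$, the numbers $|\sigma_j(z-z')|$ with $j\ge2$ have mean at most $T$. Since the product over all $j$ is at least one, $|\sigma_1(z-z')|\ge T^{-m}$.

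Define $E(x)=\lfloor T^{2m}\sigma_1\theta_x\rfloor$. Then
$$\Big|\sum_\ell E(x_\ell)E(y_\ell)-T^{4m}\sigma_1z\Big|\le5h^2\rho\sqrt m\,T^{2m}<\frac12T^{3m}.$$
So $\sum_\ell E(x_\ell)E(y_\ell)$ determines $z$. Thus $E$ is $h$-faithful, and $|E|\le2^{O(m\log h)}$.

**Construction.** Suppose we have a faithful map on $m'$ bits with $|E|\le2^w$, where $w\ge\max(m',\log h+2)$. Let $k\le2^{m'}$. For $N\ge2$ there are at least $N/(3\ln2N)$ primes in $(N,2N]$. So there are at least $k$ primes in $(2h4^w,4h4^w]$. Apply $E$ to $k$ words, reduce each value modulo its own prime, combine by Chinese remaindering, and lift. By (F1)–(F3), this is a faithful map on $km'$ bits with values at most $2^{3wk}$.

Now let $m$ be arbitrary. Let $m_0$ be the least power of two with $m_0\ge\max(2,\log\log(4m))$. Find a map on $m_0$ bits by exhaustive search, in time $2^{O_h(\log^3(4m))}=2^{O_h(m)}$. Extend it to $m_1=m_0\lceil\log(4m)/m_0\rceil$ bits, and then to $m_2=m_1\lceil m/m_1\rceil$ bits. We have $m\le m_2=O(m)$, and each extension at most triples the number of output bits per input bit. Pad the input with zeros, and obtain the decoder from (F4). ∎

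**Lemma D.2 (Extrapolation).** Let $A\ge0$ and $g\ge1$ be integers, and let $\tau>0$. For $q\in[g]$, put $u_q=(A+q)\tau$ and $\omega_q=\prod_{l\in[g]\setminus\{q\}}\frac{A+l}{l-q}$. Then $\sum_q|\omega_q|\le2^{A+2g}$. Moreover, every power series $F(u)=\sum_lc_lu^l$ that converges absolutely at $u_g$ satisfies
$$\Big|F(0)-\sum_q\omega_qF(u_q)\Big|\le2^{A+2g}\sum_{l\ge g}|c_l|\,u_g^l .$$

*Proof.* We have $|\omega_q|\le\binom{A+g}{g-1}\binom{g-1}{q-1}$, which gives the first bound. The $\omega_q$ are the Lagrange weights for evaluation at zero, so terms of degree below $g$ cause no error. Bound the other terms by the triangle inequality. ∎

**Proof of Theorem 5.1.** Fix $\delta\in(0,1)$, and let $c$ be given by OVH for $\delta/3$. Take an instance with $n$ vectors per list, and put $L=n\lceil\log n\rceil^2$. In both parts of the theorem $d\to\infty$. For part (a), this holds because $\Gamma\le L^{O(1)}$ implies $\chi=O(d)$.

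**Step 1: From Orthogonal Pairs to a Constant Term.** Let $h$ be a large constant. Put $k=\lfloor(d-1)/(h+1)^2\rfloor$ and $m=\lceil c\log L/(hk)\rceil$. Then $m=O(\log L/d)=o(\log L)$, so the tables of Lemma D.1 cost $L^{o(1)}$.

Pad each vector with zeros and cut it into $k$ blocks, each made of $h$ words of $m$ bits. Apply $E$ to every word. This gives blocks $x_i^{(\ell)},y_j^{(\ell)}\in\mathbb Z^h$ for $\ell\in[k]$.

Let $\mathcal Z$ be the set of integers that the decoder sends to the zero vector. The pair $(i,j)$ is orthogonal exactly when $\langle x_i^{(\ell)},y_j^{(\ell)}\rangle\in\mathcal Z$ for all $\ell$. We have $|\mathcal Z|^k\le2^{O(km\log h)}$, with an absolute implied constant, and $km\le c\log L/h+d/h^2$. Fix $h$ so that $|\mathcal Z|^k\le L^{\delta/2}$.

For each $z\in\mathcal Z^k$, define
$$t_{ij}=\sum_{\ell=1}^k\big(\langle x_i^{(\ell)},y_j^{(\ell)}\rangle-z_\ell\big)^2=\langle\hat x_i,\hat y_j\rangle,\qquad f(u)=\sum_{i,j\in[n]}u^{t_{ij}} .$$
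Here $\hat x_i$ concatenates the tensors $(x_i^{(\ell)},-z_\ell)^{\otimes2}$, and $\hat y_j$ concatenates the tensors $(y_j^{(\ell)},1)^{\otimes2}$. Both are padded with zeros to dimension $d-1$. Their entries are bounded by an integer
$$N=2^{O(\log L/d)}, \tag{D.1}$$
where the implied constant may depend on $c$ and $h$. In particular, $t_{ij}\le dN^2=L^{o(1)}$.

The constant term $f(0)$ counts the pairs with $t_{ij}=0$. So an orthogonal pair exists exactly when $f(0)>0$ for some $z$.

**Step 2: Evaluating $f$ with LoRA Gradients.** Let $a'\ge1$ and $\lambda_0>0$ be constants, and suppose
$$4\lambda_0dN^2\le\Gamma^2. \tag{D.2}$$
We claim that, for any $\lambda\in[0,\lambda_0]$, $O(\log L)$ calls to $\mathsf{ALoRAGC}_a$ give $f(e^{-\lambda})$ to within $L^{-a'}$. The constant $a$ depends only on $a'$ and on the polynomial bound for $\Gamma$.

The derivative of $f(e^{-\lambda})$ in $\lambda$ has magnitude at most $L^3$. So we may round $\lambda$ down to $\lceil(a'+4)\log L\rceil$ binary places, at a cost of $L^{-a'-1}$. Let $\varsigma$ be a power of two in $[\sqrt{\lambda_0d},2\sqrt{\lambda_0d})$, and let $g'=\lceil(a'+3)\log L\rceil$. For each $q\in[g']$, build the following instance.

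- The first $n$ rows of $X^{(Q)}$ are $(-\lambda d\,\hat x_i/\varsigma,\ 1)$. Its other rows are zero.
- $X^{(K)}$ contains $q$ copies of each row $(\varsigma\hat y_j,\ 1)$. We call these keys *active*. Its other $L-qn$ rows are zero.
- The first column of $X^{(V)}$ is $2$ at active keys and $1$ elsewhere. Its other columns are zero, and $Y=0$.
- $W_Q^\star=\operatorname{diag}(1,\dots,1,0)$, $W_K^\star=W_V^\star=I$ and $\alpha=r=1$.
- $A_Q=(0,\dots,0,1)$, and all other adapter matrices are zero.

By (D.2), $\|Q\|_\infty,\|K\|_\infty\le\Gamma$. In row $i\le n$, the logit is $-\lambda t_{ij}$ at each copy of key $j$, and zero at inactive keys. With $f_i=\sum_je^{-\lambda t_{ij}}\in[0,n]$, the attention mass on active keys is
$$o_i(q)=\frac{qf_i}{L-q(n-f_i)} .$$
The only nonzero output coordinate of this row equals $1+o_i(q)$.

Changing the last entry of $B_Q$ to $\xi$ adds $\xi/d$ to the active logits in the first $n$ rows, and changes no other logit. The derivative of $o_i$ in $\xi$ is therefore $o_i(1-o_i)/d$. It follows that
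$$\frac{Ld}{q}\cdot\frac{\partial\mathcal L}{\partial(B_Q)_d}=F(q):=\frac Lq\sum_{i=1}^no_i(q)\big(1-o_i(q)^2\big).$$

The function $F$ extends analytically to the complex disc $|q|\le L/(2n)$, and $F(0)=\sum_if_i=f(e^{-\lambda})$. On that disc $|o_i|\le1$ and $|Lo_i/q|\le2n$, so $|F|\le4n^2$. By Cauchy's estimate, its $l$-th Taylor coefficient has magnitude at most $4n^2(2n/L)^l$.

Apply Lemma D.2 with $A=0$, $\tau=1$ and $g'$ nodes. Since $2ng'/L\le1/8$, the truncation error is at most $8n^22^{-g'}\le8L^{-a'-1}$. The errors in the gradients contribute at most $4^{g'}dL^{1-a}$. A large constant $a$ makes the total error at most $L^{-a'}$ and makes all the instances valid inputs. This proves the claim.

**Step 3: Recovering the Constant Term.**

*Part (a).* Take $\lambda_0=4$. We have $\Gamma^2=(2^{\chi\log L/d}-2)\log L$. Since $d=O(\log L)$ and $\chi\to\infty$, (D.1) implies (D.2) for large $L$.

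Apply Lemma D.2 to $f$ with $A=g=\lceil3\log L\rceil$ and $\tau=1/(32g)$. The nodes lie in $[1/32,1/16]$, so Step 2 applies to them. The coefficients of $f$ are nonnegative and sum to $n^2$. Hence the truncation error is at most $8^gn^216^{-g}\le1/L$. With $a'=10$, the evaluation errors contribute at most $8^gL^{-10}\le8/L$. Rounding gives the integer $f(0)$. Here $a$ does not depend on $\delta$.

*Part (b).* Now $N=O(1)$ by (D.1). Since $\Gamma^2=\Omega(d)$, condition (D.2) holds with $\lambda_0=1/C$ for a large integer constant $C$.

Apply Lemma D.2 to $f$ with $g=dN^2+1$, $A=Cg$ and $\tau=1/(A+g)$. The nodes lie in $[C/(C+1),1]\subset[e^{-\lambda_0},1]$. There is no truncation error, because $\deg f<g$. The evaluation errors are multiplied by at most $2^{(C+2)g}=L^{O(1)}$. So a large constant $a'$, which may depend on $\delta$, lets us recover $f(0)$ by rounding.

**Running Time.** In both parts we make $L^{\delta/2}\,\mathrm{polylog}\,L$ calls, including repetitions and medians to amplify the success probability. Each instance takes time $\widetilde O(L)$ to build. An $O(L^{2-\delta})$-time algorithm would therefore decide the given instance in time $\widetilde O(L^{2-\delta/2})=O(n^{2-\delta/3})$. This contradicts the choice of $c$. ∎
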